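# Agreement of Conditional Instruments without a Common Conditioning Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional instrumental variable (IV) identifies a causal effect only together with a suitable conditioning set. When the causal graph is unknown, an analyst can try several sets and check whether the estimates agree. The tetrad representation theorem and trek separation explain such agreement when the conditioning set is held fixed. This paper removes that restriction. For linear models with arbitrary latent variables, we attach a subgraph, called the core, to each choice of instruments and conditioning set. We prove that two choices give the same IV equations for generic parameters if and only if their cores are equal, whether or not the instruments are valid. For one treatment, the criterion can be checked in linear time. With pretreatment covariates, it yields tests of validity that do not need the full graph. For example, if the instrument is a parent of the treatment, and two conditioning sets give the same estimand but different first-stage coefficients, then both sets are valid. The same statement is false for a spouse of the treatment.

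## 1 Introduction

A conditional IV $S$ identifies the effect of a treatment $W$ on an outcome $Y$ despite latent confounding, provided that an appropriate set $\mathbf Z$ is conditioned on [Brito and Pearl, 2002; van der Zander et al., 2015]. Cheng et al. [2022a] consider an analyst who knows $S$ but not $\mathbf Z$. They observe that Markov equivalent graphs suggest competing sets. Their experiments compare three choices: no covariates, all covariates, and the possible ancestors of $S$ and $Y$.

This setting raises a question. *When do two conditioning sets give the same answer, and what does their agreement prove?* The question matters even for the possible-ancestor set, which can be invalid (Example 1).

In a linear model, the choices $(S_1,\mathbf Z_1)$ and $(S_2,\mathbf Z_2)$ give the same answer when the partial covariances satisfy

$$\sigma_{S_1Y\cdot \mathbf Z_1}\,\sigma_{S_2W\cdot \mathbf Z_2}-\sigma_{S_1W\cdot \mathbf Z_1}\,\sigma_{S_2Y\cdot \mathbf Z_2}=0. \tag{1}$$

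Cheng et al. [2022b] call (1) the generalised tetrad condition and use it as a necessary condition for validity. If $\mathbf Z_1=\mathbf Z_2$, it says that one minor of the covariance matrix vanishes, and trek separation decides it [Sullivant et al., 2010]. Otherwise it is a determinant whose entries are minors. Sufficient graphical conditions are known for such nested determinants [Drton et al., 2020], but we know of no necessary and sufficient condition for (1).

The paper makes three contributions.

- We give a necessary and sufficient graphical criterion for (1) in every DAG with latent variables. It extends to several instruments and treatments, and it allows post-treatment covariates.
- We determine exactly which structural parameters a possibly biased IV estimand depends on.
- For instruments that are parents or spouses of the treatment, we derive conditions under which agreement proves validity, and we show that the exceptions occur.

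## 2 Background

### 2.1 Graphical Notation and Definitions

Let $\mathcal G=(\mathbf V,\mathbf E)$ be a DAG containing all observed and latent variables. Its linear model is

$$v=\sum_{u\to v}\lambda_{uv}\,u+\varepsilon_v\qquad(v\in\mathbf V),$$

with uncorrelated centred errors of variances $\omega_v>0$. The partial covariance $\sigma_{ab\cdot\mathbf Z}$ is the covariance of $b$ with the least-squares residual of $a$ on $\mathbf Z$. A matrix of these quantities is written $\Sigma_{\mathbf A\mathbf B\cdot\mathbf Z}$. Ranks and row spaces are taken over the field $\mathbb R(\lambda,\omega)$ of rational functions of the parameters.

We also use auxiliary directed graphs, whose edges are called *arcs*. Their walks and paths are directed and may have length zero. A set $C$ *separates* $P$ from $Q$ if it meets every path from $P$ to $Q$, endpoints included. By Menger's theorem, the minimum size of such a set equals the maximum number of node-disjoint paths from $P$ to $Q$.

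### 2.2 Instrumental Variables

If $\sigma_{SW\cdot\mathbf Z}\ne0$, two-stage least squares with instrument $S$ and controls $\mathbf Z$ has the estimand and first-stage coefficient

$$\theta(S,\mathbf Z)=\frac{\sigma_{SY\cdot\mathbf Z}}{\sigma_{SW\cdot\mathbf Z}},\qquad \pi(S,\mathbf Z)=\frac{\sigma_{SW\cdot\mathbf Z}}{\sigma_{SS\cdot\mathbf Z}}.$$

The choice $S=W$ gives ordinary regression adjustment.

**Definition 1 (Conditional IV).** A pair $(S,\mathbf Z)$ of non-descendants of $W$ is *valid* for $W\to Y$ if, given $\mathbf Z$, the node $S$ is d-connected to $W$ in $\mathcal G$ and d-separated from $Y$ in $\mathcal G$ with $W\to Y$ deleted.

We call $S$ a *spouse* of $W$ if $S\leftarrow U\to W$ for a latent $U$.

## 3 Deciding Whether Two Conditional IVs Agree

### 3.1 Problem Setting

Fix a target set $\mathbf T\subseteq\mathbf V$, usually $\{W,Y\}$. A *design* is a pair $(\mathbf S,\mathbf Z)$ of node sets with $\mathbf Z$ disjoint from $\mathbf S\cup\mathbf T$. Let $L(\mathbf S,\mathbf Z)$ be the row space of $\Sigma_{\mathbf S\mathbf T\cdot\mathbf Z}$.

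**Definition 2 (Agreement).** Two designs *agree* if they have the same space $L$.

For $\mathbf T=\{W,Y\}$ and one instrument with $\sigma_{SW\cdot\mathbf Z}\neq 0$, the space $L$ is spanned by $(1,\theta)$. Agreement then means that the estimands are the same function of the parameters. For a vector $\mathbf W$ of treatments, $L$ records the IV equations $\Sigma_{\mathbf S\mathbf W\cdot\mathbf Z}\,b=\Sigma_{\mathbf SY\cdot\mathbf Z}$. Two solvable systems agree exactly when they have the same solutions.

There are finitely many designs. Hence, outside a null set of parameters, two designs agree at the population covariance matrix if and only if they agree in the sense of Definition 2. The proofs for this section are in the Appendix.

### 3.2 Representing Partial Covariances in a Directed Graph

We put weights on the moves of the Bayes-ball algorithm [Shachter, 1998].

**Definition 3 (Bayes-ball graph).** The graph $\mathcal D_{\mathbf Z}$ has two nodes $v^\uparrow,v^\downarrow$ for each $v\in\mathbf V$, and the following arcs:

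- $u^\downarrow\to v^\downarrow$ and $v^\uparrow\to u^\uparrow$, both of weight $\lambda_{uv}$, for each edge $u\to v$ with $u\notin\mathbf Z$;
- $v^\uparrow\to v^\downarrow$, of weight $\omega_v$, for each $v\notin\mathbf Z$;
- $v^\downarrow\to v^\uparrow$, of weight $-1/\omega_v$, for each $v\in\mathbf Z$.

Let $A$ be its weighted adjacency matrix and put $g=(I-A)^{-1}$. For a node $p$, let $\bar p$ be the other copy of the same variable.

**Lemma 1.** *The matrix $I-A$ is invertible at every parameter value, and*

1. $g(a^\uparrow,b^\downarrow)=\sigma_{ab\cdot\mathbf Z}$ *for $a,b\notin\mathbf Z$;*
2. $g(p,q)=g(\bar q,\bar p)$ *for all nodes $p,q$;*
3. $g(v^\downarrow,v^\uparrow)\le0$ *for all $v\in\mathbf V$.*

The next lemma is a form of trek separation that applies to arbitrary nodes of $\mathcal D_{\mathbf Z}$.

**Lemma 2.** *For node sets $P,Q$ of $\mathcal D_{\mathbf Z}$, the rank of $g(P,Q)$ is the minimum size of a set separating $P$ from $Q$.*

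### 3.3 The Core of a Design and Its Properties

From now on $Q=\mathbf T^\downarrow$. A node set $R$ is *tight* if it is the only set of size at most $|R|$ that separates $R$ from $Q$. An *exit walk* of $R$ is a walk from $R$ to $Q$ in which no node after the first belongs to $R$.

Let $K$ be the set of arcs on exit walks of $R$, and let $A_K$ retain only these arcs of $A$. Define $H_R$ to be the $R\times Q$ submatrix of $(I-A_K)^{-1}$. It sums the weights of the exit walks.

**Lemma 3.**

1. *If $R$ is tight, then $g(R,Q)$ and $H_R$ have the same row space, of dimension $|R|$. Distinct tight sets of one Bayes-ball graph give distinct row spaces.*
2. *Exactly one minimum separator $R$ of $\mathbf S^\uparrow$ from $Q$ is tight, and $L(\mathbf S,\mathbf Z)$ is the row space of $H_R$.*

**Definition 4 (Core).** The set $R$ in Lemma 3(2) is the *bottleneck* of the design. The pair $(R,K)$ is its *core*.

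The bottleneck is the minimum separator closest to the targets. For a single instrument that reaches $Q$, it is the last node shared by all paths from $S^\uparrow$ to $Q$. In the classical IV graph, the bottleneck is $W^\downarrow$ and $K$ consists of the arc $W^\downarrow\to Y^\downarrow$.

Say that $L$ is *free of* a parameter if it has a basis that does not involve that parameter.

**Lemma 4.** *The space $L(\mathbf S,\mathbf Z)$ is free of a parameter if and only if that parameter occurs in no arc weight of the core.*

Thus the core lists exactly the mechanisms whose change can move the estimand. The difficulty is that $\lambda_{uv}$ occurs on two arcs, whose contributions could cancel. The sign in Lemma 1(3) rules this out.

### 3.4 Determining Agreement Using a DAG

All Bayes-ball graphs of $\mathcal G$ have the same nodes, so cores for different conditioning sets can be compared.

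**Theorem 1.** *For every DAG $\mathcal G$ and target set $\mathbf T$, two designs agree if and only if their cores are equal. In particular, (1) holds for all parameters if and only if one of the two cores is empty or the two cores are equal. Otherwise (1) fails for almost all parameters.*

For necessity, the proof uses Lemma 4 to place both cores inside one Bayes-ball graph of a smaller DAG. Lemma 3(1) then applies.

Acyclicity is used only to make $I-\Lambda$ invertible, where $\Lambda=(\lambda_{uv})$. The theorem therefore also holds for linear models with feedback, on the parameters where that matrix is invertible. Correlated errors are covered by adding one latent parent for each correlated pair, since this produces an open subset of the permitted error covariance matrices.

### 3.5 Determining Validity without the DAG

We now turn to the pretreatment setting of Cheng et al. [2022a]. Assume that $W\to Y$ is an edge and that $Y$ is the only proper descendant of $W$. Instruments and conditioning variables are observed and differ from $W$ and $Y$. Parents and spouses refer to the full DAG, latent nodes included.

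**Corollary 1.** *Let $S_1\ne S_2$ each be a parent or a spouse of $W$, and suppose that $(S_1,\mathbf Z_1)$ and $(S_2,\mathbf Z_2)$ agree. Then both designs are valid, except possibly when neither instrument is a parent of $W$ and both are spouses of $W$ through the same latent variable.*

For these instruments, the generalised tetrad condition is therefore sufficient for validity as well as necessary, apart from one configuration. That exception is real: if a latent $U$ is the only neighbour of $S_1$ and $S_2$ and is a parent of $S_1,S_2,W,Y$, the two instruments agree and are invalid.

**Corollary 2.** *Let $S$ be a parent of $W$. If $(S,\mathbf Z_1)$ and $(S,\mathbf Z_2)$ agree and $\pi(S,\mathbf Z_1)\ne\pi(S,\mathbf Z_2)$, then both designs are valid.*

A robustness check over conditioning sets should thus report the first stage. A stable estimand with a changing first stage certifies both sets. A stable estimand with a stable first stage can be wrong (Example 2).

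### 3.6 The Proposed Algorithm

**Algorithm 1: Comparing two designs**

**Input:** a DAG $\mathcal G$, targets $\mathbf T$, and designs $(\mathbf S_i,\mathbf Z_i)$ for $i=1,2$.
**Output:** whether the designs agree.

1. Build $\mathcal D_{\mathbf Z_i}$ for each $i$.
2. Compute a maximum flow from $\mathbf S_i^\uparrow$ to $Q$ with unit node capacities.
3. Find the minimum separator $R_i$ closest to $Q$ by a backward search in the residual network.
4. Delete the arcs entering $R_i$. Let $K_i$ contain the remaining arcs whose tail is reachable from $R_i$ and whose head reaches $Q$.
5. Return whether $(R_1,K_1)=(R_2,K_2)$.

Step 2 needs at most $|\mathbf T|$ augmentations, and each other step takes linear time. The total is $O(|\mathbf T|(|\mathbf V|+|\mathbf E|))$, which is linear for one treatment.

## 4 Examples

Each graph below contains $W\to Y$ and $W\leftarrow U\to Y$. The variables $U,U_1,U_2$ are latent. Numbers are exact population values with all coefficients and error variances equal to one, so the true effect is $1$.

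**Example 1 (Agreement finds the valid sets).** Add $S\to W$, $S\to X_1\to W$, $S\to X_2\to W$ and $X_2\leftarrow U_2\to Y$.

| $\mathbf Z$ | Bottleneck | $\pi$ | $\theta$ |
|---|---|---|---|
| $\emptyset$ | $W^\downarrow$ | $3$ | $1$ |
| $\{X_1\}$ | $W^\downarrow$ | $2$ | $1$ |
| $\{X_2\}$ | $S^\downarrow$ | $2$ | $3/4$ |
| $\{X_1,X_2\}$ | $S^\downarrow$ | $1$ | $1/2$ |

Corollary 2 certifies the first two rows. The last two rows have different cores, since only one contains $S^\downarrow\to X_1^\downarrow\to W^\downarrow$.

Here $S$ is an ancestral IV with conditioning set $\{X_1\}$. Both covariates are ancestors of $Y$, so the possible-ancestor rule selects the last row. Theorem 1 of Cheng et al. [2022a] therefore does not hold as stated. Nothing in this paper relies on it.

**Example 2 (Voting over conditioning sets fails).** Add $S\to W$, $S\to M\to Y$, and $M\leftarrow X_j\to Y$ for $j=1,\dots,m$. The only valid set is $\{M,X_1,\dots,X_m\}$. The $2^m$ sets that omit $M$ share one core, and all give $\theta=2$ and $\pi=1$. Half of all conditioning sets thus agree on a wrong value.

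**Example 3 (Corollary 2 fails for spouses).** Add $S\leftarrow U_1\to W$, $U_1\to X_1\leftarrow U_2\to Y$ and $U_1\to X_2$. The set $\{X_2\}$ is valid. The invalid sets $\{X_1\}$ and $\{X_1,X_2\}$ share a core with bottleneck $U_1^\downarrow$. Both give $\theta=1/2$, although their first stages are $2/5$ and $2/7$.

Replacing $S\leftarrow U_1$ by $S\to U_1$ leaves this core unchanged and gives first stages $2/3$ and $2/5$. So Corollary 2 also fails for a cause that acts only through a latent mediator.

## 5 Related Work

The tetrad representation theorem characterizes (1) for $\mathbf Z_1=\mathbf Z_2=\emptyset$ by choke points [Spirtes et al., 2000; Sullivant, 2008]. Sullivant et al. [2010] extend it to all minors, using flows in a doubled graph. Silva and Shimizu [2017] apply this theory to instruments with a common conditioning set and show that conditional choke points cause false agreement. The bottleneck is such a choke point. With different conditioning sets, a common bottleneck no longer implies agreement, as Example 1 shows.

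Drton et al. [2020] derive vanishing nested determinants from restricted trek separation. Their expressions (1.4) and (1.6), for the Verma and van Ommen–Mooij constraints, have the form (1). They treat more general determinants than we do, and give sufficient conditions. Theorem 1 is necessary and sufficient for the form (1).

Henckel et al. [2024] characterize the valid conditional instrumental sets and compare their variances. Theorem 1 also classifies the invalid designs by their IV equations. Pearl and Paz [2014] ask the analogous question for nonparametric covariate adjustment.

Two further ideas are borrowed. Lemma 2 adapts the matrix representation of disjoint paths [Mason, 1972] to weights that occur twice. Closest minimum cuts were used for linear identification by Kumor et al. [2019].

## 6 Conclusion

In a linear model, a conditional IV estimand determines its core and is determined by it. This decides the generalised tetrad condition in linear time, and it identifies cases in which agreement between conditioning sets proves validity. The results concern population quantities at generic parameters, and a certifying pair of designs need not exist. We have not treated determinants with three or more different conditioning sets, or the limit of two-stage least squares when the IV equations have no solution.

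## Appendix

On the open set of parameters where all arc weights are small, $g=\sum_n A^n$ is a convergent sum over walks. Identities obtained by splitting walks hold on that set, and hence as identities of rational functions.

### A.1 Representing partial covariances in a directed graph

**Proof of Lemma 1.** Let the row vector $y$ solve $y=yA+s$, where $s$ vanishes on $\mathbf Z^\uparrow$. Put $c_v=y(v^\uparrow)$. Put $x_v=y(v^\downarrow)$ for $v\notin\mathbf Z$, and $x_v=0$ for $v\in\mathbf Z$. For $v\in\mathbf Z$, the equation at $v^\uparrow$ reads $y(v^\downarrow)=-\omega_vc_v$. The other equations become

$$x_v-\sum_u\lambda_{uv}x_u=\omega_vc_v+s(v^\downarrow)\qquad(v\in\mathbf V),\tag{2}$$

$$c_u-\sum_v\lambda_{uv}c_v=s(u^\uparrow)\qquad(u\notin\mathbf Z).\tag{3}$$

Multiply (2) by $c_v$, sum over $v$, and apply (3). This gives

$$\sum_u x_u\,s(u^\uparrow)=\sum_v\omega_vc_v^2+\sum_vc_v\,s(v^\downarrow).\tag{4}$$

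If $s=0$, then (4) gives $c=0$ and (2) gives $x=0$. Thus $y=0$, and $I-A$ is invertible.

If $s$ is the unit vector at $v^\downarrow$, then (4) gives $g(v^\downarrow,v^\uparrow)=c_v=-\sum_w\omega_wc_w^2\le0$. This proves part 3.

Let $s$ be the unit vector at $a^\uparrow$ with $a\notin\mathbf Z$, and put $\ell=\sum_vc_v\varepsilon_v$. By (3), $\ell$ equals $a$ plus a linear combination of $\mathbf Z$. The numbers $\operatorname{Cov}(\ell,v)$ satisfy the recursion (2), so they equal $x_v$ and vanish on $\mathbf Z$. Hence $\ell$ is the residual of $a$ on $\mathbf Z$, which proves part 1.

Part 2 follows from $A(p,q)=A(\bar q,\bar p)$. ∎

**Proof of Lemma 2.** By Menger's theorem, it suffices to treat $|P|=|Q|$ and show that $\det g(P,Q)\ne0$ exactly when there are $|P|$ disjoint paths from $P$ to $Q$. Jacobi's identity gives

$$\det g(P,Q)=\pm\frac{\det\,(I-A)(Q^c,P^c)}{\det(I-A)}.$$

A nonzero term of the numerator is a bijection $Q^c\to P^c$ that fixes each node or moves it along an arc. It decomposes into fixed points, cycles, and disjoint paths linking $P$ to $Q$, where the nodes of $P\cap Q$ count as paths of length zero. Conversely, any such path system gives a term by fixing the remaining nodes. It remains to exclude cancellation.

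The matrix $N(p,q)=(I-A)(p,\bar q)$ is symmetric, and the numerator is a minor of $N$ up to sign. Multiply the row and column of each $v^\uparrow$ by a new indeterminate $t_v$. This does not change which minors vanish. Up to sign and symmetry, the nonzero entries are now

$$t_v,\qquad t_v\lambda_{uv}\ (u\notin\mathbf Z),\qquad t_v^2\omega_v\ (v\notin\mathbf Z),\qquad 1/\omega_v\ (v\in\mathbf Z).$$

They are algebraically independent, and each occupies one unordered position.

For a term of a minor of this matrix, draw an arrow from each row index to its assigned column index. The arrows form cycles, together with paths from row-only indices to column-only indices. The monomial of the term determines the underlying undirected multigraph. It therefore determines the paths, and it determines the cycles up to reversal. Reversing a cycle preserves the sign of the term. Terms with the same monomial thus have the same sign and cannot cancel. ∎

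### A.2 The core of a design and its properties

**Proof of Lemma 3.** If $R$ separates $P$ from $Q$, splitting each walk at its last visit to $R$ gives

$$g(P,Q)=g(P,R)\,H_R.\tag{5}$$

*Part 1.* If $R$ is tight, then $g(R,Q)$ has rank $|R|$ by Lemma 2. Since $H_R$ has $|R|$ rows, (5) with $P=R$ shows that the two row spaces coincide.

Suppose that tight sets $R,R'$ give the same space, of dimension $k$. Then $g(R\cup R',Q)$ has rank $k$. By Lemma 2, some set of size $k$ separates $R\cup R'$ from $Q$. By tightness, that set equals both $R$ and $R'$.

*Part 2.* For a set $C$, let $B(C)$ consist of the nodes that have a path to $Q$ avoiding $C$. If $C$ is a minimum separator of $\mathbf S^\uparrow$ from $Q$, each $c\in C$ is the only node of $C$ on some path from $\mathbf S^\uparrow$ to $Q$. It follows that $C$ consists exactly of the nodes outside $B(C)$ that lie in $Q$ or have an arc into $B(C)$. Thus $B(C)$ determines $C$.

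Choose a minimum separator $R$ with $B(R)$ minimal under inclusion. This is the closest minimum cut found by Algorithm 1. Suppose that $C$ separates $R$ from $Q$ and $|C|\le|R|$. Then $C$ is also a minimum separator of $\mathbf S^\uparrow$ from $Q$. A path to $Q$ that avoids $C$ must avoid $R$, so $B(C)\subseteq B(R)$. Hence $B(C)=B(R)$ and $C=R$. So $R$ is tight.

For any minimum separator $R$, Lemmas 1 and 2 show that $\Sigma_{\mathbf S\mathbf T\cdot\mathbf Z}=g(\mathbf S^\uparrow,Q)$ has rank $|R|$. By (5), its row space is that of $H_R$. Uniqueness of the tight one now follows from part 1. ∎

**Proof of Lemma 4.** If a parameter is absent from $K$, it is absent from the basis $H_R$ of $L$.

Conversely, suppose that a parameter $t$ occurs on an arc $p\to q$ of $K$ and that $L$ is free of $t$. By Gaussian elimination, the annihilator $L^\perp$ also has a basis that does not involve $t$.

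Choose $r\in R$ from which $p$ is reachable. Then $g(r,p)\ne0$ by Lemma 2. The node $q$ has a path to $Q$ avoiding $R$. Since $R$ is tight, no set of size at most $|R|$ separates $R\cup\{q\}$ from $Q$. Lemma 2 then gives $g(q,Q)\notin L$. We can therefore choose $b\in L^\perp$, not involving $t$, with $g(q,Q)b\ne0$.

Put $x(n)=g(r,n)$ and $y(n)=g(n,Q)b$, so that $x(p)y(q)\ne0$. The function $f=g(r,Q)b$ is identically zero, because $g(r,Q)\in L$. We differentiate it using $\partial_tg=g(\partial_tA)g$.

If $t=\omega_v$, only one arc involves $t$. Then $\partial_tf$ is a nonzero multiple of $x(p)y(q)$, a contradiction.

If $t=\lambda_{uv}$, then $u\notin\mathbf Z$. Write

$$x_1=x(u^\downarrow),\quad y_1=y(v^\downarrow),\quad x_2=x(v^\uparrow),\quad y_2=y(u^\uparrow).$$

The first derivative gives

$$x_1y_1+x_2y_2=0.\tag{6}$$

One of these products is $x(p)y(q)$, so all four factors are nonzero. The second derivative gives

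$$g(v^\downarrow,u^\downarrow)\,x_1y_1+g(u^\uparrow,v^\uparrow)\,x_2y_2+g(v^\downarrow,v^\uparrow)\,x_1y_2+g(u^\uparrow,u^\downarrow)\,x_2y_1=0.$$

The first two terms cancel by Lemma 1(2) and (6). Multiply the rest by $x_2y_1$ and use (6) again:

$$\sigma_{uu\cdot\mathbf Z}\,(x_2y_1)^2=g(v^\downarrow,v^\uparrow)\,(x_1y_1)^2.$$

Evaluate this at a real parameter value, with all $\omega_w>0$, where the four factors are defined and nonzero. The left side is positive. The right side is at most zero by Lemma 1(3). This is a contradiction. ∎

### A.3 Determining agreement using a DAG

**Proof of Theorem 1.** The weight of an arc is determined by its two ends, whatever the conditioning set. Equal cores therefore give the same matrix $H_R$, and the designs agree by Lemma 3(2).

Conversely, suppose that the designs agree, and let $(R_i,K_i)$ be their cores. By Lemma 4, the same edge coefficients occur in $K_1$ and $K_2$. Let $\mathbf E^*$ be the corresponding set of edges, and put $\mathcal G^*=(\mathbf V,\mathbf E^*)$. Let $\mathbf Z^*$ consist of the nodes outside $\mathbf T$ that have no child in $\mathcal G^*$. Let $\mathcal D^*$ be the Bayes-ball graph of $\mathcal G^*$ given $\mathbf Z^*$.

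*Claim. For each $i$, the set $R_i$ has the same exit walks in $\mathcal D^*$ as in $\mathcal D_{\mathbf Z_i}$.*

Edges out of $\mathbf Z_i$ produce no arcs in $\mathcal D_{\mathbf Z_i}$, so $\mathbf Z_i\subseteq\mathbf Z^*$. Hence $\mathcal D^*$ arises from $\mathcal D_{\mathbf Z_i}$ in two steps. First delete the arcs of edges outside $\mathbf E^*$. Then replace $v^\uparrow\to v^\downarrow$ by $v^\downarrow\to v^\uparrow$ for each $v\in\mathbf Z^*\setminus\mathbf Z_i$.

For such a $v$, every arc of $\mathcal D_{\mathbf Z_i}$ that leaves $v^\downarrow$ or enters $v^\uparrow$ comes from an edge out of $v$. No such edge is in $\mathbf E^*$. This has two consequences.

- **(a)** Since $v^\downarrow\notin Q$, it lies on no exit walk of $R_i$ in $\mathcal D_{\mathbf Z_i}$. In particular $v^\downarrow\notin R_i$, because every node of a tight set starts an exit walk.
- **(b)** No arc of $K_i$ enters $v^\uparrow$.

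By (a) and the definition of $\mathbf E^*$, every exit walk in $\mathcal D_{\mathbf Z_i}$ survives in $\mathcal D^*$.

Suppose that an exit walk of $R_i$ in $\mathcal D^*$ uses a new arc $v^\downarrow\to v^\uparrow$. Since $v^\downarrow\notin R_i$, this arc is preceded by some $u^\downarrow\to v^\downarrow$ with $u\to v$ in $\mathbf E^*$. By (a), that preceding arc is not in $K_i$. The other arc of weight $\lambda_{uv}$, namely $v^\uparrow\to u^\uparrow$, must therefore be in $K_i$. By (b), an exit walk in $\mathcal D_{\mathbf Z_i}$ containing it starts at $v^\uparrow$. So $v^\uparrow\in R_i$. But the supposed exit walk enters $v^\uparrow$, which is impossible. This proves the claim.

A set separates $R_i$ from $Q$ exactly when it meets every exit walk of $R_i$. By the claim, $R_i$ is therefore tight in $\mathcal D^*$, with the same $K_i$ and $H_{R_i}$ as before. The matrices $H_{R_1}$ and $H_{R_2}$ have the same row space, since the designs agree. Lemma 3(1), applied in $\mathcal D^*$, gives $R_1=R_2$. The claim then gives $K_1=K_2$.

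Finally, (1) says that two row vectors are linearly dependent. This holds identically if and only if one vector is zero or both span the same space. A vector is zero exactly when its core is empty. A nonzero rational function vanishes only on a null set. ∎

### A.4 Determining validity without the DAG

Let $S$ be a parent or spouse of $W$. Then $S^\uparrow$ reaches $W^\downarrow$ for every $\mathbf Z$, so the bottleneck is a single node $r$. We first show that *$(S,\mathbf Z)$ is valid if and only if $r=W^\downarrow$.*

Reachability from $a^\uparrow$ to $b^\downarrow$ in $\mathcal D_{\mathbf Z}$ is d-connection given $\mathbf Z$ [Shachter, 1998]. Under the pretreatment assumption, neither $Y^\uparrow$ nor $W^\uparrow$ is reachable from $S^\uparrow$. The only arc out of $W^\downarrow$ leads to $Y^\downarrow$. Validity therefore holds exactly when $\{W^\downarrow\}$ separates $S^\uparrow$ from $Q$. This set is tight because $W^\downarrow\in Q$, so the assertion follows from Lemma 3(2).

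**Proof of Corollary 1.** By Theorem 1, the designs share their bottleneck $r$. If they are not both valid, then $r\ne W^\downarrow$.

If $S_i\to W$, then $r$ lies on the path $S_i^\uparrow\to S_i^\downarrow\to W^\downarrow$, so it is a copy of $S_i$. If $S_i\leftarrow U_i\to W$ with $U_i$ latent, then $r$ lies on $S_i^\uparrow\to U_i^\uparrow\to U_i^\downarrow\to W^\downarrow$, so it is a copy of $S_i$ or $U_i$.

The nodes $S_1,S_2$ are distinct and observed. These requirements can therefore hold for both $i$ only if neither instrument is a parent of $W$ and $U_1=U_2$. ∎

**Proof of Corollary 2.** Let $(\{r\},K)$ be the common core, and suppose that the designs are not both valid. Then $r\in\{S^\uparrow,S^\downarrow\}$. Put $h=(I-A_K)^{-1}$.

In either Bayes-ball graph, split each walk from $S^\uparrow$ to $S^\downarrow$ at its last visit to $r$. The final part extends along $S^\downarrow\to W^\downarrow$ to an exit walk, so it uses only arcs of $K$. Hence $g(S^\uparrow,S^\downarrow)=g(S^\uparrow,r)\,h(r,S^\downarrow)$. By (5), also $g(S^\uparrow,W^\downarrow)=g(S^\uparrow,r)\,h(r,W^\downarrow)$. Therefore

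$$\pi(S,\mathbf Z_i)=\frac{h(r,W^\downarrow)}{h(r,S^\downarrow)}\qquad(i=1,2).$$

The two first stages are then equal, contrary to the hypothesis. ∎
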